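\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On a smoothing Newton method for piecewise linear systems:\\
polylogarithmic termination for every positive semidefinite matrix and most data with solution in a given box}
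\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how many linear systems are needed to solve the equation $x^++Tx=b$ in $n$ unknowns. Fix any positive semidefinite matrix $T$ and any box $[-\alpha,\beta]^n$, known to the method, and consider the right-hand sides $b$ that admit a solution in this box. We present a deterministic smoothing Newton method that, for all but a fraction $\delta$ of them in volume, finds an exact solution in real arithmetic with $O(\log^{3/2}(2n/\delta))$ matrix factorizations and $O(\log 2n)$ solves per factorization. The matrix is not random, and the bound does not depend on its entries or its condition number. In the corresponding model, the same bound holds for monotone linear complementarity problems and for linear programs with an arbitrary constraint matrix. The method smooths a periodic extension of the absolute value. Along the resulting path the distribution of the current point is known exactly, and given the Newton matrix, the terms that drive the path are independent and centered. We also obtain a version with approximate solutions for positive definite matrices and separable nondecreasing Lipschitz nonlinearities.
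\end{abstract}

\section{Introduction}

Given $T\in\R^{n\times n}$ and $b\in\R^n$, we look for $x\in\R^n$ such that
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
where $x_i^+=\max\{x_i,0\}$. We assume that $T$ is positive semidefinite, in the sense that $T+T^T\succeq0$; symmetry is not needed. Equation \eqref{eq:pwls} is a case of the monotone complementarity problem
\begin{equation}\label{eq:hlcp}
Uz-Vw=b,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0,
\end{equation}
in which $U,V\in\R^{n\times n}$ satisfy
\begin{equation}\label{eq:mono}
UV^T+VU^T\succeq0,\qquad \operatorname{rank}\,[\,U\ \ V\,]=n.
\end{equation}
It suffices to take $U=T+\Id$, $V=T$ and $x=z-w$. Other choices give convex quadratic programs over the nonnegative orthant, absolute value equations and linear programs; see Section \ref{sec:appl}.

The usual solver for \eqref{eq:pwls} is the semi-smooth Newton method \cite{BC,Man},
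\begin{equation}\label{eq:ssn}
(T+P(x^k))\,x^{k+1}=b,\qquad P(x):=\diag(\sgn(x^+)).
\end{equation}
Armijo, Bello-Cruz and Haeser \cite{ABH} found a symmetric positive definite matrix of order three for which \eqref{eq:ssn} cycles. They also reported that none of their random positive definite problems, of dimension up to $4096$, took more than five iterations. This contrast raises a question. Are random problems easy because their matrices are random, or can a Newton-type method solve most problems in very few steps whatever the matrix is?

The available theory does not answer it. For general monotone problems, interior point methods need $O(\sqrt n)$ Newton systems to halve the duality gap \cite{KMY}; see \cite{MVV} for a recent account and \cite{DDLZ} for a polynomial bound for a smoothing Newton method. Better bounds are known for special structures such as M-matrices \cite{Vla,LST}. The probabilistic analyses in \cite{Ye,AJPY}, based on models of Todd \cite{Todd}, and the smoothed analysis in \cite{ST} randomize the matrix, and their iteration bounds are still of order at least $\sqrt n$. Mizuno, Todd and Ye \cite{MTY} showed that $\sqrt n$ would be replaced by a logarithm if the scaled problem at each iteration were suitably random. That argument is heuristic, because the scaling is determined by the same data that are supposed to be random.

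In this paper we construct a homotopy for which an independence property of this kind holds exactly, at every point of the path and for every matrix. It leads to the following result.

\begin{theorem}[Polylogarithmic termination for every matrix]\label{thm:main}
Let $T+T^T\succeq0$, $\alpha,\beta>0$ and $\delta\in(0,1)$, and set
\[
\mathcal B:=\{x^++Tx:\ x\in[-\alpha,\beta]^n\},\qquad L:=\ln(64n^3/\delta^2).
\]
Then $\vol\mathcal B>0$, and for all $b\in\mathcal B$ outside a set of volume at most $\delta\vol\mathcal B$, the deterministic method of Section \ref{sec:trig}, with input $T,b,\alpha,\beta,\delta$, returns an exact solution of \eqref{eq:pwls}. It uses $\lceil140L^{3/2}\rceil+2$ matrices $T+D$, with $D$ diagonal and $0\preceq D\preceq\Id$, and solves at most $8+\frac12\log_2n$ linear systems with each of them.
\end{theorem}

Each linear system is accompanied by one product with $T$ and $O(n)$ scalar operations. Arithmetic and elementary functions are taken to be exact. Theorem \ref{thm:hlcp} gives the same result for \eqref{eq:hlcp}. To our knowledge, this is the first polylogarithmic average-case bound for these problems, including linear programming, that is uniform over all matrices.

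The model is Lebesgue measure on $b$, conditioned on the solution lying in a box that the method knows. Equivalently, one draws a $0$--$1$ diagonal matrix $P$ with probability proportional to $\beta^{\tr P}\alpha^{n-\tr P}\det(T+P)$, and then draws the entries of the solution independently and uniformly from $[0,\beta]$ or $[-\alpha,0]$, as $P$ prescribes. This differs from taking $b$ Gaussian and, in general, from taking the solution uniform in the box; the theorem makes no claim about those distributions. Nor is it a theorem about the classical methods. In the same model, iteration \eqref{eq:ssn} may cycle with probability exponentially close to one (Example \ref{ex:ssn}), and the central path of a monotone problem may be polynomially long (Example \ref{ex:ipm}).

The idea is as follows. The central path arises from replacing $|h|$ by $\sqrt{h^2+\eps^2}$ \cite{CH,Kan}. As $\eps$ changes, all $n$ smoothing errors move in the same direction, and the matrix can focus them on a few coordinates. We use instead
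\begin{equation}\label{eq:trig}
\sigma(\eps,h):=\arccos\frac{\cos h}{\sqrt{1+\eps^2}},
\end{equation}
which at $\eps=0$ is the periodic extension of $|h|$ from $[-\pi,\pi]$. At the points $h$ and $\pi-h$ this function has equal slopes and opposite derivatives in $\eps$. The density of the point on the path turns out to be a Jacobian determinant, which depends only on the slopes. Hence the contributions of the coordinates have independent random signs, and they cancel.

Several ingredients have precedents. Integrating along a homotopy whose distribution is known at each time is the approach used for polynomial systems by Beltr\'an and Pardo \cite{BP}, following Shub and Smale. Averages over central paths for a fixed matrix were studied by Dedieu, Malajovich and Shub \cite{DMS}. After a change of parameter, \eqref{eq:trig} is an explicit solution of the curvature flow in the Minkowski plane, for which see \cite{Eck,Hal}.

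Section \ref{sec:paths} analyzes periodic smoothing paths. Section \ref{sec:trig} defines the method and proves Theorem \ref{thm:main}. Section \ref{sec:appl} treats linear and quadratic programs and general nonlinearities.

\subsection{Notations and preliminaries}

The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. Scalar functions act on vectors componentwise. For functions of $(\eps,h)$, a prime denotes the derivative in $h$. Besides the fixed point theorems of Banach and Brouwer, the proof of Theorem \ref{thm:main} needs only the following fact.

\begin{theorem}[Hoeffding \cite{Hoe}]\label{thm:hoeffding}
If $\chi_1,\dots,\chi_n$ are independent, have mean zero and take values in $[-1,1]$, then $\EE\exp(\sum_jg_j\chi_j)\le\exp(\|g\|^2/2)$ for all $g\in\R^n$.
\end{theorem}

We use a standard change of variables. Under \eqref{eq:mono}, set $E:=\beta U+\alpha V$ and $F:=\alpha V-\beta U$. Then
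\[
EE^T\succeq\beta^2UU^T+\alpha^2VV^T\succ0,\qquad EE^T-FF^T=2\alpha\beta(UV^T+VU^T)\succeq0.
\]
So $E$ is invertible and $K:=E^{-1}F$ has $\|K\|\le1$. Complementary pairs $(z,w)$ correspond bijectively to vectors $h\in\R^n$ through
\begin{equation}\label{eq:zw}
z=\frac{\beta}{2\pi}(|h|+h),\qquad w=\frac{\alpha}{2\pi}(|h|-h).
\end{equation}
With $c:=2\pi E^{-1}b$, problem \eqref{eq:hlcp} becomes
\begin{equation}\label{eq:ave}
h-K|h|=c,\qquad \|K\|\le1,
\end{equation}
and the bounds $z_i\le\beta$, $w_i\le\alpha$ become $h\in[-\pi,\pi]^n$. Every linear system that we solve has the form $(\Id-KS)y=c+Kv$, with $S$ diagonal and $\|S\|\le1$. In the original data it reads
\begin{equation}\label{eq:system}
\big(\beta U(\Id+S)+\alpha V(\Id-S)\big)y=2\pi b+Fv.
\end{equation}
For \eqref{eq:pwls}, this matrix is $(T+D)W$, where $W=\beta(\Id+S)+\alpha(\Id-S)$ is positive diagonal and $D=\beta(\Id+S)W^{-1}$ satisfies $0\preceq D\preceq\Id$.

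\section{Periodic smoothing paths}\label{sec:paths}

We first isolate the properties of \eqref{eq:trig} that the analysis uses.

\begin{definition}[Admissible smoothing]\label{def:adm}
Let $\sigma_1,\dots,\sigma_n$ be smooth functions of $(\eps,h)\in(0,\infty)\times\R$ such that $\sigma_i'$ is $2\pi$-periodic in $h$ and $|\sigma_i'|<1$. Set
\[
d_i:=\frac{\eps}{\sqrt{1-\sigma_i'^{\,2}}},\qquad \chi_i:=\frac{d_i^3}{\eps^2}\,\sigma_i''.
\]
We call $\sigma=(\sigma_1,\dots,\sigma_n)$ admissible if there is a continuous function $\nu:(0,\infty)\to[0,1]$ such that, for all $i$,
\begin{equation}\label{eq:adm}
|\chi_i|\le1,\qquad |\eps\,\partial_\eps d_i|\le4d_i,\qquad \partial_\eps\sigma_i=\nu(\eps)\,\frac{\eps}{d_i}\,\chi_i.
\end{equation}
\end{definition}

Differentiation gives $d_i'=\sigma_i'\chi_i$, so $d_i$ is $1$-Lipschitz in $h$. Since $d_i\ge\eps$, we have $|\partial_\eps\sigma_i|\le1$. Since $\partial_\eps\sigma_i$ is periodic, the mean slope $\gamma_i:=(\sigma_i(\eps,h+2\pi)-\sigma_i(\eps,h))/(2\pi)$ is a constant in $(-1,1)$.

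\begin{proposition}[The trigonometric smoothing is admissible]\label{prop:trig}
If every $\sigma_i$ is given by \eqref{eq:trig}, then $\sigma$ is admissible and $\gamma_i=0$.
\end{proposition}

\begin{proof}
With $d=\sqrt{\eps^2+\sin^2h}$, we have
\[
\sigma'=\frac{\sin h}{d},\qquad 1-\sigma'^{\,2}=\frac{\eps^2}{d^2},\qquad \sigma''=\frac{\eps^2\cos h}{d^3},\qquad \partial_\eps\sigma=\frac{\eps\cos h}{(1+\eps^2)\,d}.
\]
Thus $\chi=\cos h$, $\nu=1/(1+\eps^2)$ and $\eps\,\partial_\eps d=\eps^2/d\le d$.
\end{proof}

For the rest of the section, fix an admissible $\sigma$ and a matrix $K$ with $\|K\|\le1$. By periodicity, $\max_{i,h}|\sigma_i'(\eps,h)|<1$ for each $\eps>0$. Hence
\begin{equation}\label{eq:path}
h-K\sigma(\eps,h)=c
\end{equation}
has a unique solution $h(\eps)$, which is smooth in $(\eps,c)$ by the implicit function theorem. At any point $(\eps,h)$ we write
\[
S:=\diag(\sigma_i'),\qquad C:=(\Id-S^2)^{1/2}=\diag(\eps/d_i),\qquad G:=C(\Id-KS)^{-1}KC.
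\]
The next estimate is a form of the usual bound for scaled Newton directions of monotone problems; compare \cite[Theorem 1.1]{MVV}.

\begin{proposition}[Bound on the scaled inverse]\label{prop:G}
We have $\|G\|\le2$.
\end{proposition}

\begin{proof}
Given $v\in\R^n$, let $y=(\Id-KS)^{-1}KCv$. Then $Gv=Cy$ and $y=K(Sy+Cv)$. As $S^2+C^2=\Id$,
\[
\|Cy-Sv\|^2+\|Sy+Cv\|^2=\|y\|^2+\|v\|^2\le\|Sy+Cv\|^2+\|v\|^2.
\]
Hence $\|G-S\|\le1$, and $\|S\|\le1$.
\end{proof}

Define $X(\eps):=\nu(\eps)\,G\chi\in\R^n$, with $G$ and $\chi$ evaluated at $(\eps,h(\eps))$. Differentiating \eqref{eq:path} gives $(\Id-KS)\,dh/d\eps=\nu KC\chi$. Together with \eqref{eq:adm} and $|d_i'|\le1$, this yields
\begin{equation}\label{eq:velocity}
\eps\frac{dh_i}{d\eps}=d_iX_i,\qquad \Big|\eps\frac{d}{d\eps}\ln d_i(\eps,h_i(\eps))\Big|\le4+|X_i|.
\end{equation}
So $X_i$ is the speed of the $i$-th coordinate in its own scale. Proposition \ref{prop:G} gives $|X_i|\le2\sqrt n$, which is the familiar worst-case estimate. Our main observation is that $X_i$ is of order one for random data. Consider the lattice
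\[
\mathcal L:=2\pi(\Id-K\diag(\gamma))\,\Z^n.
\]

\begin{theorem}[Distribution of the path]\label{thm:law}
Let $c$ be a random vector that is uniformly distributed modulo $\mathcal L$, and fix $\eps>0$. Then $h(\eps)$, taken modulo $2\pi\Z^n$, has density proportional to $\det(\Id-KS)$. Moreover,
\begin{equation}\label{eq:subg}
\EE\exp(tX_i(\eps))\le\exp(2t^2),\qquad t\in\R,\quad i=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
The map $\Phi(h)=h-K\sigma(\eps,h)$ is a diffeomorphism of $\R^n$, and
\[
\Phi(h+2\pi j)=\Phi(h)+2\pi(\Id-K\diag(\gamma))j,\qquad j\in\Z^n.
\]
It therefore induces a diffeomorphism from $\R^n/2\pi\Z^n$ onto $\R^n/\mathcal L$. Its Jacobian determinant is $\det(\Id-KS)$, which is positive because $\|KS\|<1$. The first claim follows by a change of variables.

Suppose for a moment that $h$ is uniform on $\R^n/2\pi\Z^n$. Then the pairs $(\sigma_j',\chi_j)$, $j=1,\dots,n$, are independent. For every continuous $f$,
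\[
\int_0^{2\pi}f(\sigma_j')\,\chi_j\,dh_j=\eps\int_0^{2\pi}\frac{f(\sigma_j')}{(1-\sigma_j'^{\,2})^{3/2}}\,\sigma_j''\,dh_j=0,
\]
since the integrand is the derivative of a periodic function. Thus $\EE[\chi_j\mid\sigma_j']=0$. It follows that, conditionally on $S$, the variables $\chi_1,\dots,\chi_n$ are independent, have mean zero and lie in $[-1,1]$.

The law of $h(\eps)$ differs from the uniform law by a density that is a function of $S$ alone. Such a density leaves conditional laws given $S$ unchanged, so the same conclusion holds at $h(\eps)$. Finally, $G$ is also a function of $S$, and its rows have norm at most $2$. Applying Theorem \ref{thm:hoeffding} conditionally on $S$ gives \eqref{eq:subg}.
\end{proof}

This bound controls each coordinate separately, so we need a corrector that converges in a box. Fix $\eps>0$ and $a\in\R^n$, evaluate $S$, $C$, $G$ and $d_i$ at $(\eps,a)$, and set
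\[
Q:=\{y:\ |y_i-a_i|\le d_i/8\ \text{ for all } i\},\qquad \|y\|_a:=\|Cy\|/\eps=\Big(\sum_iy_i^2/d_i^2\Big)^{1/2},
\]
\[
\Psi(y):=(\Id-KS)^{-1}\big(c+K(\sigma(\eps,y)-Sy)\big).
\]
The map $\Psi$ is the Newton step for \eqref{eq:path} with the Jacobian frozen at $a$, and it fixes $h(\eps)$. Let $\Pi_Q$ denote componentwise clipping to $Q$. We write $\mathcal N_\eps(a)$ for the result of
\begin{equation}\label{eq:corrector}
m:=3+\lceil\tfrac12\log_2n\rceil\quad\text{iterations of}\quad y\leftarrow\Pi_Q\Psi(y),\quad\text{starting from } y=a.
\end{equation}
We say that $y$ is \emph{accurate at} $\eps$ if $|y_i-h_i(\eps)|\le d_i(\eps,h_i(\eps))/50$ for all $i$.

\begin{proposition}[Convergence of the corrector]\label{prop:corr}
For $y,\tilde y\in Q$ we have $\|\Psi(y)-\Psi(\tilde y)\|_a\le\frac12\|y-\tilde y\|_a$. If $h(\eps)\in Q$, then $\mathcal N_\eps(a)$ is accurate at $\eps$.
\end{proposition}

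\begin{proof}
For $y\in Q$ we have $d_i(\eps,y_i)\ge\frac78d_i$. Using $|\chi_i|\le1$ to bound $\sigma_i''$, we get
\begin{equation}\label{eq:slope}
|\sigma_i'(\eps,y_i)-S_{ii}|\le\frac{d_i}{8}\cdot\frac{\eps^2}{(7d_i/8)^3}\le\frac14C_{ii}^2.
\end{equation}
By the mean value theorem, $\sigma(\eps,y)-\sigma(\eps,\tilde y)-S(y-\tilde y)=CRC(y-\tilde y)$ for a diagonal $R$ with $\|R\|\le1/4$. Hence $C(\Psi(y)-\Psi(\tilde y))=GRC(y-\tilde y)$, and Proposition \ref{prop:G} proves the first claim.

Clipping is nonexpansive in $\|\cdot\|_a$. If $h(\eps)\in Q$, then $\|a-h(\eps)\|_a\le\sqrt n/8$, and so $\|\mathcal N_\eps(a)-h(\eps)\|_a\le1/64$. The error in coordinate $i$ is then at most $d_i/64\le d_i(\eps,h_i(\eps))/56$.
\end{proof}

The path can now be followed with a schedule fixed in advance. Given $\eps_0>0$, $L\ge4$ and $a^0\in\R^n$, define
\begin{equation}\label{eq:method}
\eta:=\frac1{140\sqrt L},\quad N:=\lceil140L^{3/2}\rceil,\quad \eps_k:=\eps_0e^{-k\eta},\quad a^{k+1}:=\mathcal N_{\eps_{k+1}}(a^k)\quad(0\le k<N).
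\end{equation}
Note that $\eps_N\le\eps_0e^{-L}$.

\begin{theorem}[Path following with long steps]\label{thm:track}
Let $c$ be uniformly distributed modulo $\mathcal L$, let $\delta\in(0,1)$ and let $L\ge\max\{4,\ln(n/\delta)\}$. With probability at least $1-\delta/2$, if $a^0$ is accurate at $\eps_0$, then $a^N$ is accurate at $\eps_N$.
\end{theorem}

\begin{proof}
Consider the averages $Y_{ik}:=\eta^{-1}\int_{\eps_{k+1}}^{\eps_k}|X_i(\eps)|\,d\eps/\eps$. Jensen's inequality, Fubini's theorem and \eqref{eq:subg} give $\EE\exp(tY_{ik})\le2\exp(2t^2)$ for $t>0$. Taking $t=\frac54\sqrt L$, we obtain $\PP(Y_{ik}>5\sqrt L)\le2e^{-25L/8}$. The probability that this happens for some $i$ and $k$ is at most
\[
2nNe^{-25L/8}\le282\,L^{3/2}e^{-17L/8}\,\delta\le\delta/2,
\]
because $L\ge4$. Outside this event,
\begin{equation}\label{eq:good}
\int_{\eps_{k+1}}^{\eps_k}(4+|X_i|)\frac{d\eps}{\eps}\le(4+5\sqrt L)\,\eta\le\frac1{20}\qquad\text{for all } i,k.
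\end{equation}

Assume \eqref{eq:good}, and suppose that $a^k$ is accurate at $\eps_k$. Fix $i$ and write $\bar d=d_i(\eps_k,h_i(\eps_k))$. By \eqref{eq:velocity}, $d_i\le e^{1/20}\bar d$ along the path between $\eps_k$ and $\eps_{k+1}$. Therefore
\[
|h_i(\eps_{k+1})-a_i^k|\le\frac{e^{1/20}}{20}\,\bar d+\frac{\bar d}{50}\le0.073\,\bar d.
\]
On the other hand, by \eqref{eq:adm},
\[
d_i(\eps_{k+1},a_i^k)\ge e^{-4\eta}d_i(\eps_k,a_i^k)\ge e^{-1/20}\cdot0.98\,\bar d\ge0.93\,\bar d.
\]
As $0.073<0.93/8$, the point $h(\eps_{k+1})$ lies in the box $Q$ associated with $(\eps_{k+1},a^k)$. By Proposition \ref{prop:corr}, $a^{k+1}$ is accurate at $\eps_{k+1}$. The result follows by induction.
\end{proof}

\begin{remark}[Arbitrary data]
With the shorter step $\eta=1/(80+40\sqrt n)$, the integrals in \eqref{eq:good} are at most $1/20$ for every $c$. Thus the same path can always be followed with $O(\sqrt n)$ factorizations per halving of $\eps$.
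\end{remark}

\section{The trigonometric Newton method}\label{sec:trig}

In this section $\sigma$ is given by \eqref{eq:trig}, so $\mathcal L=2\pi\Z^n$. We write $\sigma_0(h):=\sigma(0,h)=\dist(h,2\pi\Z)$. Given $\delta\in(0,1)$, the \emph{trigonometric Newton method} for \eqref{eq:ave} sets $\eps_0=2$ and $L=\ln(64n^3/\delta^2)$ and proceeds as follows.

\medskip
\noindent{\bf (1)} {\it Initialization.} Starting from $y=c$, perform $m+3$ iterations of $y\leftarrow c+K\sigma(\eps_0,y)$, and call the result $a^0$.

\medskip
\noindent{\bf (2)} {\it Path following.} Compute $a^1,\dots,a^N$ by \eqref{eq:method}.

\medskip
\noindent{\bf (3)} {\it Termination.} With $S=\diag(\sgn(\sin a^N))$, return the solution of $(\Id-KS)h=c$. Report failure if this matrix is singular.

\medskip
For problem \eqref{eq:pwls}, the last step is one step of \eqref{eq:ssn}. To apply Theorem \ref{thm:track}, we show that the right-hand sides with a solution in the box tile the space. A related tiling by parallelepipeds indexed by the bases of a matrix appears in \cite{McD}.

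\begin{proposition}[The right-hand sides form a tile]\label{prop:tile}
Let $\|K\|\le1$. The set $\mathcal C:=\{h-K|h|:\ h\in[-\pi,\pi]^n\}$ has volume $(2\pi)^n$. If $c$ is uniform on $\mathcal C$, then:
\begin{itemize}
\item[i)] $c$ is uniformly distributed modulo $2\pi\Z^n$;
\item[ii)] almost surely, \eqref{eq:ave} has exactly one solution $\bar h$ in $[-\pi,\pi]^n$;
\item[iii)] $\diag(\sgn\bar h)$ equals a given $\pm1$ diagonal matrix $S$ with probability $2^{-n}\det(\Id-KS)$, and $|\bar h|$ is independent of it and uniform on $[0,\pi]^n$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $s\mapsto\det(\Id-K\diag(s))$ is affine in each $s_i$. Hence
\begin{equation}\label{eq:avg}
2^{-n}\sum_{\omega\in\{-1,1\}^n}\det\big(\Id-K\diag(\omega_1s_1,\dots,\omega_ns_n)\big)=1\qquad\text{for all } s\in\R^n.
\end{equation}
This function is positive on $(-1,1)^n$, and so nonnegative on $[-1,1]^n$. The set $\mathcal C$ is the union, over the $\pm1$ diagonal matrices $S$, of the parallelepipeds $\mathcal C_S=(\Id-KS)S\,[0,\pi]^n$. Their volumes are $\pi^n\det(\Id-KS)$, and by \eqref{eq:avg} they add up to $(2\pi)^n$.

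For any $c\in\R^n$, the continuous bounded map $h\mapsto c+K\sigma_0(h)$ has a fixed point. Reducing this point modulo $2\pi\Z^n$ shows that $c\in\mathcal C+2\pi\Z^n$. So the sets $\mathcal C_S$ cover the torus $\R^n/2\pi\Z^n$. Their total volume is that of the torus, and therefore almost every point is covered exactly once. This gives the volume of $\mathcal C$ and i). It also shows that $c$ almost surely belongs to a single $\mathcal C_S$, which has positive volume. On that cell $|\bar h|$ is an invertible linear function of $c$, which gives ii) and iii).
\end{proof}

\begin{theorem}[Finite termination for monotone problems]\label{thm:hlcp}
Assume \eqref{eq:mono}, let $\alpha,\beta>0$ and $\delta\in(0,1)$, and let $b$ be uniformly distributed on the set
\[
\{Uz-Vw:\ z\in[0,\beta]^n,\ w\in[0,\alpha]^n,\ z^Tw=0\},
\]
which has positive volume. With probability at least $1-\delta$, the trigonometric Newton method, followed by \eqref{eq:zw}, returns an exact solution of \eqref{eq:hlcp}. It uses $N+2$ matrices of the form in \eqref{eq:system} and solves at most $m+4$ systems with each.
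\end{theorem}

\begin{proof}
The invertible linear map $b\mapsto c$ sends the given set onto $\mathcal C$. So $c$ is uniform on $\mathcal C$ and Proposition \ref{prop:tile} applies. Step (1), including the computation of $c$, solves $m+4$ systems with $S=0$. Step (2) uses $N$ matrices, and step (3) uses one.

For $\eps_0=2$ we have $|\sigma'|\le1/\sqrt5<1/2$ and $d_i\ge2$. Since $0\le\sigma\le\pi$, we have $\|h(\eps_0)-c\|\le\pi\sqrt n$. Thus
\[
\|a^0-h(\eps_0)\|\le5^{-3/2}\,2^{-m}\pi\sqrt n\le\frac{\pi}{8\cdot5^{3/2}}<\frac2{50},
\]
and $a^0$ is accurate at $\eps_0$. By Theorem \ref{thm:track}, $a^N$ is accurate at $\eps_N$ except with probability $\delta/2$.

It remains to show that $a^N$ gives the correct signs. Let $\zeta:=\delta/(4n)$, so that $\eps_N\le2e^{-L}=\zeta^2/(2n)$. Write $h=h(\eps_N)$, $q=\sigma_0(h)$ and $\bar q=|\bar h|$. The vector $\bar q$ is uniform on $[0,\pi]^n$. So is $q$, by Theorem \ref{thm:law}, identity \eqref{eq:avg} and the fact that $\sigma'$ is odd. Hence, except with probability $2n\cdot2\zeta/\pi<\delta/2$,
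\begin{equation}\label{eq:margin}
q_i,\ \bar q_i\in[\zeta,\pi-\zeta]\qquad\text{for all } i.
\end{equation}

Assume \eqref{eq:margin} and that $a^N$ is accurate. We have $h-\bar h=K(\sigma(\eps_N,h)-\bar q)$ and $|\sigma(\eps_N,h_i)-q_i|\le\eps_N$. The numbers $\sigma(\eps_N,h_i)$, $q_i$ and $\bar q_i$ lie in $[0,\pi]$, so
\begin{equation}\label{eq:energy}
\|h-\bar h\|^2\le\|\sigma(\eps_N,h)-\bar q\|^2\le\|q-\bar q\|^2+2\pi n\eps_N\le\|q-\bar q\|^2+\pi\zeta^2.
\end{equation}
For every $i$ we have $|h_i-\bar h_i|\ge|q_i-\bar q_i|$, because $\sigma_0$ is $1$-Lipschitz. If $\sin h_i$ and $\bar h_i$ had opposite signs, then $|h_i-\bar h_i|\ge\min\{q_i+\bar q_i,\ 2\pi-q_i-\bar q_i\}$, and therefore
\[
(h_i-\bar h_i)^2-(q_i-\bar q_i)^2\ge4\min\{q_i\bar q_i,\ (\pi-q_i)(\pi-\bar q_i)\}\ge4\zeta^2.
\]
This contradicts \eqref{eq:energy}, so $\sgn(\sin h)=\sgn\bar h$. Moreover, since $\eps_N\le\zeta\le\dist(h_i,\pi\Z)$,
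\[
|a_i^N-h_i|\le\frac{\eps_N+|\sin h_i|}{50}<\dist(h_i,\pi\Z).
\]
Thus step (3) uses $S=\diag(\sgn\bar h)$. By Proposition \ref{prop:tile} iii), $\Id-KS$ is almost surely nonsingular, and the method returns $\bar h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $U=T+\Id$ and $V=T$ we have $U-V=\Id$ and $UV^T+VU^T=2TT^T+T+T^T\succeq0$, so \eqref{eq:mono} holds. Apply Theorem \ref{thm:hlcp} and the observation following \eqref{eq:system}.
\end{proof}

The next two examples show that the conclusion is not a consequence of the probabilistic model alone.

\begin{example}[The semi-smooth Newton method may fail for most right-hand sides]\label{ex:ssn}
The counterexample of \cite{ABH} has the symmetric positive definite matrix and right-hand side
\[
T_0=\frac1{100}\begin{pmatrix}32&-26&21\\-26&33&-23\\21&-23&17\end{pmatrix},\qquad b_0=\frac1{100}\begin{pmatrix}18\\-48\\30\end{pmatrix}.
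\]
From $x^0=0$, the iterates of \eqref{eq:ssn} have the strict sign patterns $(-,+,+)$, $(+,-,+)$, $(-,-,-)$ and then repeat. By continuity and positive homogeneity, this happens on an open cone of right-hand sides. The set $\mathcal B$ of $T_0$ contains a neighborhood of the origin, so the cone occupies a fraction $p_0>0$ of it. For the block diagonal matrix with $n/3$ copies of $T_0$, the set $\mathcal B$ is a Cartesian product. Hence \eqref{eq:ssn}, started at zero, converges on a fraction of at most $(1-p_0)^{n/3}$ of $\mathcal B$.
\end{example}

\begin{example}[The central path may be long for most right-hand sides]\label{ex:ipm}
Let $p=\lceil n^{1/5}\rceil$. In \eqref{eq:ave}, take $K_{ij}=(p(n-p))^{-1/2}$ for $i\le p<j$ and $K_{ij}=0$ otherwise. Then $\|K\|=1$ and $\det(\Id-KS)=1$ for every diagonal $S$, so $\bar h$ is uniform on $[-\pi,\pi]^n$. Take $\alpha=\beta=\pi$. The central path $z_iw_i=\eps^2/4$ is given by $z-w=h$ and $z+w=\sqrt{h^2+\eps^2}$, where $h=c+K\sqrt{h^2+\eps^2}$. For $i\le p$ and $\eps\le1$, this means
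\[
h_i=\bar h_i+B(\eps),\qquad B(\eps):=\sum_{j>p}\frac{\sqrt{\bar h_j^2+\eps^2}-|\bar h_j|}{\sqrt{p(n-p)}}\ge\frac{\eps^2}{8}\sqrt{\frac{n-p}{p}}.
\]
For large $n$ we have $B(1)>\pi$, and $B(\eps)\le\pi$ forces $\eps=O(n^{-1/5})$. With probability tending to one, every point of $[-\pi,0]$ is within $O(n^{-1/5}\ln n)$ of some $\bar h_i$ with $i\le p$. In that case $h$ has a wrong sign whenever $B\ge\pi/2$, and $\min_{i\le p}(z_i+w_i)=O(n^{-1/5}\ln n)$ whenever $B\le\pi$.

A step along the path that changes every $z_i$ and $w_i$ by a factor of at most two changes $B$ by at most $\min_{i\le p}(z_i+w_i)$, evaluated at either end of the step. So $\Omega(n^{1/5}/\ln n)$ such steps are needed to go from $\eps=1$ to a point with the correct signs. In \eqref{eq:trig} the smoothing errors have mean zero, and the drift $B$ disappears.
\end{example}

\section{Applications and extensions}\label{sec:appl}

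\subsection{Quadratic and linear programming}

Theorem \ref{thm:hlcp} applies to the linear complementarity problem $w=Mz-b$ with $M+M^T\succeq0$, by taking $U=M$ and $V=\Id$. For symmetric $M$, this is the minimization of $\frac12z^TMz-b^Tz$ over $z\ge0$. It also applies to the absolute value equation $Ax-|x|=b$ when all singular values of $A$ are at least one, by taking $U=A-\Id$ and $V=A+\Id$. For linear programs the model has a simple description.

\begin{corollary}[Linear programs with an arbitrary constraint matrix]\label{cor:lp}
Let $A\in\R^{p\times n}$ have rank $p$. Draw a basis $J$ with probability proportional to $\det(A_J)^2$. Draw $\bar z_j$, $j\in J$, and $\bar w_j$, $j\notin J$, independently and uniformly from $[0,1]$, and set the other entries of $\bar z$ and $\bar w$ to zero. Let $g=A\bar z$ and let $f$ be any vector in $\bar w+\operatorname{range}(A^T)$. Then, with probability at least $1-\delta$, the problem
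\[
\text{minimize}\quad f^Tz\qquad\text{subject to}\quad Az=g,\quad z\ge0
\]
is solved exactly with $O(\log^{3/2}(2n/\delta)\log2n)$ linear systems with matrices $ADA^T$, where $D$ is positive diagonal, followed by the computation of one basic solution.

If $A$ is integral and its $p\times p$ minors are at most $\Delta$ in absolute value, the same holds for a uniformly random basis, with $2n\Delta/\delta$ in place of $2n/\delta$.
\end{corollary}

\begin{proof}
Let the columns of $Z$ form a basis of $\ker A$. The optimality conditions are \eqref{eq:hlcp} with
\[
U=\begin{pmatrix}A\\0\end{pmatrix},\qquad V=\begin{pmatrix}0\\Z^T\end{pmatrix},\qquad b=\begin{pmatrix}g\\-Z^Tf\end{pmatrix}.
\]
Here $UV^T=0$, and \eqref{eq:mono} holds. Take $\alpha=\beta=1$. The set of right-hand sides with $z$ supported on $J$ and $w$ on its complement has volume $|\det A_J|\,|\det(Z^T)_{J^c}|$ if $|J|=p$, and zero otherwise. Complementary minors of $A$ and $Z^T$ are proportional in absolute value, so this volume is proportional to $\det(A_J)^2$. By Proposition \ref{prop:tile}, $b$ has the distribution in Theorem \ref{thm:hlcp}. When $\|S\|<1$, the second block of \eqref{eq:system} determines $(\Id-S)y$ up to a term $A^T\mu$. The first block is then a system for $\mu$ with matrix $A(\Id+S)(\Id-S)^{-1}A^T$.

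In the integral case, $1\le\det(A_J)^2\le\Delta^2$ for every basis. So the uniform distribution on bases is at most $\Delta^2$ times the previous one, and it suffices to run the method with $\delta/\Delta^2$.
\end{proof}

In particular, $\Delta=1$ for uncapacitated minimum cost flow on any connected network. There the model consists of a uniformly random optimal spanning tree, with uniform flows on the tree and uniform reduced costs off it.

\subsection{Separable monotone nonlinearities}

Free-surface and groundwater models lead to systems in which $x^+$ is replaced by more general volume functions \cite{CZ}. We now consider
\begin{equation}\label{eq:general}
\varphi(x)+Tx=b,\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n)).
\end{equation}
The proof of Theorem \ref{thm:law} used no symmetry of \eqref{eq:trig}, so all we need is an admissible smoothing. The curvature flow provides one, with estimates of the type found in \cite{Eck}. We use the following classical fact \cite[Chapter V]{LSU}: if $\Theta:\R\to\R$ is smooth and $\Theta'$ lies between two positive constants, then $\partial_tp=(\Theta(p))''$, with smooth periodic initial data, has a smooth periodic solution for all $t\ge0$.

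\begin{proposition}[Existence of admissible smoothings]\label{prop:flow}
Let $\psi:\R\to\R$ be smooth, with $\psi'$ $2\pi$-periodic and $|\psi'|\le r<1$. There is a function $\sigma$, continuous up to $\eps=0$, that satisfies Definition \ref{def:adm} with $\nu=1$ and has $\sigma(0,\cdot)=\psi$ and $|\sigma'|\le r$.
\end{proposition}

\begin{proof}
Choose $\Theta$ as above with $\Theta=\artanh$ near $[-r,r]$, and take $p(0,\cdot)=\psi'$. The maximum principle gives $|p|\le r$. Let $u:=\artanh p$ and $g(t,\cdot):=\psi+\int_0^tu'(s,\cdot)\,ds$. Then $g'=p=\tanh u$ and $\partial_tg=u'$. Define
\[
\mathsf D:=\cosh u\;\partial_h,\qquad \mathsf H:=\partial_t-\cosh^2u\;\partial_h^2,\qquad \kappa:=\mathsf Du.
\]
The equation for $p$ says that $\mathsf Hu=0$, and hence $\mathsf H\cosh u=-\kappa^2\cosh u$. For smooth $f$, the product rule gives
\[
\mathsf H\mathsf Df-\mathsf D\mathsf Hf=(\mathsf H\cosh u)f'=-\kappa^2\,\mathsf Df,\qquad \mathsf H(f^2)=2f\,\mathsf Hf-2(\mathsf Df)^2.
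\]
Consequently $\mathsf H\kappa=-\kappa^3$ and $\mathsf H\mathsf D\kappa=-4\kappa^2\,\mathsf D\kappa$. From $\mathsf H(\kappa^2)\le-2\kappa^4$ and the maximum principle, $\kappa^2\le1/(2t)$. For $t\ge t_0>0$ we also have
\[
\mathsf H\big((t-t_0)(\mathsf D\kappa)^2+\kappa^2/2\big)\le0,
\]
so $(t-t_0)(\mathsf D\kappa)^2\le1/(4t_0)$. Taking $t_0=t/2$ gives $|\mathsf D\kappa|\le1/t$. Since $\partial_tu=\mathsf D\kappa-\kappa^2\tanh u$, we obtain $|\partial_tu|\le3/(2t)$.

Set $\sigma(\eps,h):=g(\eps^2/2,h)$. Then $d=\eps\cosh u$ and $\chi=\eps\kappa$, so $|\chi|\le1$. Moreover, $\partial_\eps\sigma=\eps u'=\eps\chi/d$ and $|\eps\,\partial_\eps d|\le(1+\eps^2|\partial_tu|)\,d\le4d$.
\end{proof}

In the next theorem, the scalar functions from Proposition \ref{prop:flow} are assumed to be evaluated exactly, and that cost is not counted. They do not depend on $b$, and they depend on $T$ only through the bound $\lambda$. Other cubes and other Lipschitz constants reduce to this case by scaling and translation.

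\begin{theorem}[Convergence for general nonlinearities]\label{thm:general}
Let $T+T^T\succeq2\lambda\Id$ with $\lambda>0$, and let each $\varphi_i:[-\pi,\pi]\to\R$ be nondecreasing and $1$-Lipschitz. For $\tau,\delta\in(0,1)$, set
\[
r:=\frac1{1+2\lambda},\qquad L:=\ln\frac{100\,n}{(1-r)\tau\delta}.
\]
If $b$ is uniform on $\{\varphi(x)+Tx:\ x\in[-\pi,\pi]^n\}$, then with probability at least $1-\delta$, a point within distance $\tau$ of the solution $\bar x$ of \eqref{eq:general} is obtained by solving $O(L^{3/2}\log2n)$ linear systems with matrices $T+D$, where $D$ is diagonal and $0\preceq D\preceq\Id$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:general} is $x-K\psi(x)=c$, where
\[
K=-r^{-1}(2T+\Id)^{-1},\qquad \psi(x)=r(2\varphi(x)-x),\qquad c=2(2T+\Id)^{-1}b.
\]
Here $\|K\|\le1$ and each $\psi_i$ is $r$-Lipschitz. For diagonal $S$ with $\|S\|\le r$ we have $(2T+\Id)(\Id-KS)=2(T+D)$, where $D=(\Id+S/r)/2$ has the stated form.

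Extend $\psi_i$ continuously to $\R$ so that $\psi_i(h+2\pi)=\psi_i(h)+2\pi\gamma_i$ for a constant $\gamma_i$. Then $h\mapsto h-K\psi(h)$ is a bi-Lipschitz bijection of $\R^n$ that turns translations by $2\pi\Z^n$ into translations by $\mathcal L$. The image of the cube is thus a fundamental domain of $\mathcal L$ up to a null set, and $c$ is uniform modulo $\mathcal L$.

Mollify each $\psi_i$ with uniform error at most $e^{-L}$, and apply Proposition \ref{prop:flow}. Neither operation changes $\gamma_i$. We obtain an admissible $\sigma$ with $|\sigma_i'|\le r$ and $|\sigma_i(\eps,\cdot)-\psi_i|\le\eps+e^{-L}$. Subtracting the equations for $h(\eps)$ and $\bar x$ gives
\begin{equation}\label{eq:dist}
\|h(\eps)-\bar x\|\le\frac{\sqrt n\,(\eps+e^{-L})}{1-r}.
\end{equation}

To initialize, take $\eps_0=8\pi$ and form $\Psi$ at $(\eps_0,0)$. Its box $Q$ contains $[-\pi,\pi]^n$. By periodicity, \eqref{eq:slope} and the bound $d_i(\eps_0,y_i)\ge\frac78d_i(\eps_0,0)$ hold for all $y\in\R^n$. So $\Psi$ is a contraction with factor $1/2$ on all of $\R^n$. By \eqref{eq:dist}, $\|h(\eps_0)\|\le e^L$. After $\lceil2L\rceil$ iterations of $\Psi$ from zero, the error in the weighted norm is at most $2^{-2L}e^L/(8\pi)\le1/64$. As in Proposition \ref{prop:corr}, the result $a^0$ is accurate at $\eps_0$.

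By Theorem \ref{thm:track}, $a^N$ is accurate at $\eps_N\le8\pi e^{-L}$ with probability at least $1-\delta/2$. Since $d_i\le\eps_N/(1-r)$ at $\eps_N$, inequality \eqref{eq:dist} then gives
\[
\|a^N-\bar x\|\le\frac{\sqrt n\,(1.02\,\eps_N+e^{-L})}{1-r}\le\tau.\qedhere
\]
\end{proof}

\section{Conclusions}

We showed that for every positive semidefinite matrix, all but a small fraction of the right-hand sides of $x^++Tx=b$ with a solution in a given box can be solved exactly with polylogarithmically many Newton systems. The same holds for monotone complementarity problems and for linear programming. In this model, the cycle found in \cite{ABH} can defeat the semi-smooth Newton iteration on almost all right-hand sides, but no matrix is an obstacle to the trigonometric method. The reason is that a periodic smoothing makes the terms driving the path conditionally independent and centered.

Several questions remain. Our model weights each active set by a determinant and requires the box to be known. We do not know whether a polylogarithmic bound holds for every matrix when the active set is uniformly random, or arbitrary, and only the magnitudes of the solution are random. The constants in the fixed schedule were chosen for a short proof, and we have not tested the method numerically; a practical version should choose its steps adaptively. Finally, the equations over the second-order and semidefinite cones proposed in \cite{ABH} have no evident periodic extension, and they seem to require a different symmetry.

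\end{document}
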